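# Beyond Mismatch Certificates: Minimax Rates for Multi-Fidelity Bandits with Improving Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-fidelity bandit with improving proxies, cheap feedback is biased, and the bias shrinks with use. The existing approach takes a known bound on this mismatch and adds it to a confidence radius. We determine what an improving proxy is worth, and show that such a bound can understate its value polynomially. Suppose the mismatch after $n$ queries is an unknown mixture of power laws whose exponents are at least $r<1/2$. The best mismatch bound is of order $n^{-r}$, but the optimal accuracy is $n^{-\sqrt{r(1-r)}}$, up to logarithmic factors. When high fidelity is unaffordable, minimax regret with budget $\Lambda$ accordingly falls from $\Lambda^{1-r}$ to $\Lambda^{1-\sqrt{r(1-r)}}$. We also find the exact exponent when improvement is shared across arms. These rates come from a characterization of minimax regret for every convex symmetric class of mismatch trajectories and any fixed number of proxies. For arm-local improvement, we further determine the full trade-off faced by a learner who does not know the class.

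## 1 Introduction

Multi-fidelity bandits let a learner screen arms with cheap, biased feedback before paying for exact evaluations (Kandasamy et al., 2016). Lu et al. (2026) observed that proxies such as learned simulators and language-model judges can improve as they are used. They assume a known certificate $U(n)$ for the cumulative mismatch of the first $n$ proxy queries to an arm. Their algorithm, TACC, widens its confidence intervals by the induced bound on the average mismatch.

Their analysis gives no lower bound, so it leaves open how much improvement can reduce regret. They also list three open directions: several evolving proxies, an unknown mismatch bound, and improvement shared by all arms.

A certificate records only the size of the mismatch. The trajectory of a proxy also carries information about its limit. This is easy to exploit when the trajectory is a single power law with a known exponent. It is much less clear for a proxy whose error has arbitrarily many components, with unknown signs and unknown rates. Such components can cancel on the observed range and imitate convergence to the wrong value.

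We determine how well they can do so. If the slowest admissible decay is $n^{-r}$, then $n$ noisy queries locate the limit to within $n^{-\sqrt{r(1-r)}}$, and no estimator does better, up to logarithms. At $r=0.1$, resolving a gap $\Delta$ takes about $\Delta^{-10/3}$ proxy queries instead of $\Delta^{-10}$.

**Contributions.**

1. In Section 3, we formulate a model with several proxies, local or shared improvement, and an arbitrary convex symmetric mismatch class.
2. In Section 4, we give an elimination algorithm that extrapolates the proxy trajectories.
3. In Section 5.1, we characterize minimax regret in this model and compute the exact exponents for mixtures of power laws. We also obtain matching bounds for the certificate model.
4. In Section 5.2, we characterize the regret guarantees that are simultaneously achievable under local improvement when the mismatch class is unknown.

## 2 Related Work

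**Multi-fidelity and evolving sources.** Kandasamy et al. (2016), Wang et al. (2023) and Poiani et al. (2024) study fixed bias bounds. Lu et al. (2026) introduce the improving model considered here. Successive Halving and Hyperband have guarantees in terms of an envelope of the learning curves (Jamieson and Talwalkar, 2016; Li et al., 2018), and Fiegel et al. (2020) adapt to an unknown bias function. Learning-curve extrapolation is used in practice (Domhan et al., 2015), and Cella et al. (2021) analyze rested bandits with parametric power-law losses. Our class is infinite-dimensional.

**Extrapolation and adaptation.** Richardson extrapolation cancels error terms of known orders (Bach, 2021). Potential theory is an established tool for quantifying analytic continuation (Trefethen, 2020), and related extrapolation problems are studied by Demanet and Townsend (2019) and Brown and Grabovsky (2024). We use the classical method of discretizing an equilibrium measure (Saff and Totik, 1997). To our knowledge, the exponents obtained here are new.

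The duality behind our estimator is due to Donoho (1994). Elimination and truncation follow Even-Dar et al. (2006) and Bubeck et al. (2013). Our adaptation lower bound uses the same kind of comparison as Lattimore (2015), Hadiji (2019) and, for unknown corruption, Bogunovic et al. (2021).

## 3 Problem Setup

There are $K\ge2$ arms with target means $\mu_k\in[0,1]$ and gaps $\Delta_k=\max_j\mu_j-\mu_k$. Source $0$ is the high fidelity, and sources $1,\dots,M$ are proxies, with $M\ge1$. Source $m$ costs $\lambda_m$, normalized so that $\min_m\lambda_m=1$.

Querying arm $k$ at source $m$ returns
$$Y_{k,m,\tau}=\mu_k+f_k(m,\tau)+\eta_{k,m,\tau},$$
where the noises are independent standard Gaussians. The upper bounds also hold for independent centered $1$-sub-Gaussian noise. The clock $\tau\ge1$ includes the current query and has one of two meanings.

- Under **local improvement**, it counts queries to the pair $(k,m)$, as in Lu et al. (2026).
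- Under **shared improvement**, it counts queries to source $m$ on all arms.

The learner has budget $\Lambda\ge2$ and never idles. A query occupies a time interval of length $\lambda_m$, and its answer arrives at the end. If $I(t)$ is the arm being queried at time $t$, the regret is
$$\mathbb E\int_0^\Lambda\Delta_{I(t)}\,dt .$$
This is cost-weighted pseudo-regret, with an unfinished last query charged proportionally.

**Assumption 3.1 (Mismatch class).** Every $f_k$ belongs to a nonempty convex set $\mathcal F=-\mathcal F$ of arrays satisfying $f(0,\cdot)=0$ and $|f|\le3$.

Let $R_\pi(\mathcal F)$ be the worst-case regret of policy $\pi$ over all means and all mismatches in $\mathcal F$. Let $R^\star(\mathcal F)=\inf_\pi R_\pi(\mathcal F)$.

We use two classes of sequences for a single proxy. Let $U$ be nonnegative and nondecreasing, with $U(n)/n$ nonincreasing and $U(1)\le3$. The *certificate class* is
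$$\mathcal C_U=\Big\{f:\ |f|\le3,\ \sum_{\tau\le n}|f(\tau)|\le U(n)\text{ for all }n\Big\}.$$
For $r\in(0,1/2)$ and $\zeta\in[0,1]$, the *power-law class* $\mathcal P_{r,\zeta}$ consists of the sequences
$$f(\tau)=\beta+\int_{[r,\infty)}\tau^{-\rho}\,d\nu(\rho)+e(\tau),\qquad |\beta|\le\zeta,\quad\sum_\tau e(\tau)^2\le1,$$
where $\nu$ is a signed measure of total variation at most $1$. Write $\mathcal P_r=\mathcal P_{r,0}$. We have $\mathcal P_r\subset\mathcal C_U$ for $U(n)=3n^{1-r}$, and the sequence $\tau^{-r}$ shows that no certificate of smaller order is valid. We omit $r\ge1/2$, where plain averaging already has the optimal exponent.

**Remark 3.2 (Where mixtures arise).** The judge model $b_k+a_k(\tau+n_0)^{-r}$ of Lu et al. (2026) has this form up to scaling, since the shift changes it by a square-summable sequence.

Mixtures arise from training with harmonic step sizes. Consider
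$$x_\tau=x_{\tau-1}-(\tau+n_0)^{-1}H(x_{\tau-1}-x^\star),$$
where $H$ is symmetric with spectrum in $[r,n_0]$. Along an eigenvector with eigenvalue $\rho$, the error is multiplied by
$$\prod_{i\le\tau}\Big(1-\frac{\rho}{i+n_0}\Big)=c_\rho\tau^{-\rho}+O(1/\tau),$$
uniformly in $\rho$, by Stirling's formula. Thus a readout $\langle\phi,x_\tau-x^\star\rangle$ lies in $C(n_0)\|\phi\|\|x_0-x^\star\|\,\mathcal P_r$ in every dimension.

**The modulus.** For $t>0$, define an index set and a weight by
$$(D_t,p)=\begin{cases}\big(\{(m,\tau):\tau\lambda_m\le t/K\},\ 1\big)&\text{(local)},\\ \big(\{(m,\tau):\tau\lambda_m\le t\},\ 1/K\big)&\text{(shared)}.\end{cases}$$
Set $\langle g,h\rangle_t=p\sum_{D_t}gh$, with norm $\|\cdot\|_t$, and define
$$\omega_{\mathcal F}(t)=\sup\big\{\delta\in[0,1]:\ \|\delta+f\|_t\le1\text{ for some }f\in\mathcal F\big\}.$$
This is the largest change in a target mean that the mismatch can conceal when each source has budget $t$, spread evenly over the arms. The feasible values of $\delta$ form an interval containing $0$, because $(\delta,f)$ can be scaled down.

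## 4 Algorithm

### 4.1 Confidence bounds

Fix a class $\mathcal G$ and a time $t$ with $\omega_{\mathcal G}(t)<1$. Lemma B.1 provides weights $w$ on $D_t$ such that
$$\langle w,1\rangle_t=1,\qquad\|w\|_t+\sup_{f\in\mathcal G}|\langle w,f\rangle_t|\le\omega_{\mathcal G}(t).\tag{1}$$
Finding them is a finite-dimensional convex problem. They can be negative, which lets the estimator extrapolate.

Put $\ell=\log(2K^2\Lambda^2)$ and $\gamma=25\sqrt\ell$. Under shared improvement, each index $(m,\tau)$ is assigned an independent uniform arm $A_{m,\tau}$. The estimate of $\mu_k$ is
$$\hat\mu_k=\begin{cases}\sum_{D_t}w(m,\tau)Y_{k,m,\tau}&\text{(local)},\\ \sum_{D_t}\operatorname{clip}\big(\mathbf 1\{A_{m,\tau}=k\}\,w(m,\tau)Y_{k,m,\tau}\big)&\text{(shared)},\end{cases}\tag{2}$$
where clipping is at $\pm\|w\|_t/\sqrt\ell$. Its confidence radius is $\gamma\,\omega_{\mathcal G}(t)$.

### 4.2 Arm and fidelity selection

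The algorithm receives a family $\mathfrak F$ of classes, totally ordered by inclusion, and a parameter $B\ge1$. It is not told which class is correct.

> **Algorithm 1: Extrapolate and Eliminate**
>
> Initially all arms are active. Set $t_j=2^{j-1}$ for $j\ge0$. For $j=1,2,\dots$, until the budget ends:
>
> 1. Process $(m,\tau)\in D_{t_j}\setminus D_{t_{j-1}}$ in increasing order of $\tau$. In the local model, query every active arm at source $m$. In the shared model, query $A_{m,\tau}$ at source $m$ if it is active, and any active arm at that source otherwise.
> 2. Let $\mathcal G_j$ be the union of the classes $\mathcal F\in\mathfrak F$ with $t_j\omega_{\mathcal F}(t_j)\le B$.
> 3. If $\mathcal G_j$ is nonempty and $\omega_{\mathcal G_j}(t_j)<1$, compute (2) for $(\mathcal G_j,t_j)$. Remove each active arm whose estimate is more than $2\gamma\,\omega_{\mathcal G_j}(t_j)$ below the largest active estimate.

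Because $\mathfrak F$ is nested, a nonempty $\mathcal G_j$ satisfies Assumption 3.1, and $\omega_{\mathcal G_j}(t_j)\le B/t_j$.

## 5 Theoretical Results

Throughout, $c$ and $C$ denote positive absolute constants. Complete proofs are in Appendices B and C.

### 5.1 Main results

**Theorem 5.1 (Minimax regret).** Let $W=\sup_{0<t\le\Lambda}t\,\omega_{\mathcal F}(t)$. Under Assumption 3.1, for both local and shared improvement,
$$\frac{W}{144}\le R^\star(\mathcal F)\le CM\log^{3/2}(K\Lambda)\,W .$$
Algorithm 1 with $\mathfrak F=\{\mathcal F\}$ and $B=W$ attains the upper bound.

The main work is to compute the modulus of the power-law class. Define
$$\Omega_r(n,V)=\sup\Big\{\delta\ge0:\ \sum_{\tau=1}^n(\delta+f(\tau))^2\le V\text{ for some }f\in\mathcal P_r\Big\}.$$
Local improvement corresponds to $V=1$, and shared improvement to $V=K$.

Let $a=\frac12-r$ and $\kappa\in[0,1]$. If $\kappa\ge2a$, set $\alpha(r,\kappa)=(1-\kappa)/2$. Otherwise let $b\in[0,1)$ solve
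$$a\int_0^b\sqrt{\frac{b^2-x^2}{1-x^2}}\,dx=\frac\kappa2 .\tag{3}$$
The solution exists and is unique, since the integral increases continuously from $0$ to $1$. Then set
$$\Phi(\sigma)=\frac{\sigma-\kappa}2-a\int_1^\sigma\sqrt{\frac{x^2-b^2}{x^2-1}}\,dx,\qquad\alpha(r,\kappa)=\min_{\sigma\ge1}\Phi(\sigma).\tag{4}$$
Differentiation shows that the minimum is attained at $\sigma_\star=\sqrt{(1-4a^2b^2)/(1-4a^2)}$. For $\kappa=0$ we have $b=0$, and therefore
$$\alpha(r,0)=\sqrt{r(1-r)} .$$

**Theorem 5.2 (Extrapolation exponent).** For $r\in(0,1/2)$, $\kappa\in[0,1]$ and every integer $n\ge3$,
$$\frac{c\,r}{\log^6n}\,n^{-\alpha(r,\kappa)}\le\Omega_r(n,n^\kappa)\le\frac{C\log^4n}{r}\,n^{-\alpha(r,\kappa)} .$$

*Proof sketch.* In the variable $s=\log\tau$, a mixture of power laws is analytic in the right half-plane. An undetectable trajectory must be small on $[0,\log n]$. We construct a potential that describes how this smallness propagates beyond the observed range, and the maximum principle gives the upper bound. For the lower bound, we place the zeros of a rational function at the quantiles of the measure generating that potential.

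Below, $\approx$ denotes equality up to a factor polynomial in $M$, $\log(K\Lambda)$ and the reciprocal of the smallest decay exponent.

**Corollary 5.3 (Regret rates).** Suppose that, for each $m\ge1$ separately, proxy $m$ may have any mismatch in $\mathcal P_{r_m,\zeta_m}$. Under local improvement,
$$R^\star\approx\Lambda\min\Big\{1,\ \sqrt{\frac{K\lambda_0}{\Lambda}},\ \min_{m\ge1}\Big[\zeta_m+\Big(\frac{K\lambda_m}{\Lambda}\Big)^{\sqrt{r_m(1-r_m)}}\Big]\Big\}.$$
Under shared improvement, the bracket becomes $\zeta_m+n_m^{-\alpha(r_m,\kappa_m)}$, where $n_m=\lfloor\Lambda/\lambda_m\rfloor$ and $\kappa_m=\log K/\log n_m$. Proxies with $n_m\le K$ are omitted.

If proxy $m$ has class $\mathcal C_U$ instead, its bracket is $U(n)/n+\sqrt{K\lambda_m/\Lambda}$. Here $n=\lfloor\Lambda/(K\lambda_m)\rfloor$ in the local model and $n=n_m$ in the shared model, and the proxy is omitted if $n=0$.

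Thus extrapolation improves the proxy's exponent for every $r<1/2$ in the local model. In the shared model it does so exactly when $\kappa<1-2r$, since Lemma C.1 gives $\alpha(r,\kappa)>r$ in that range.

For one local proxy, nearly optimal weights have a closed form. They are a Bessel window of the kind used in filter design, applied in logarithmic time.

**Proposition 5.4 (Explicit estimator).** Let $J_0$ be the Bessel function of order zero, and put
$$v_\tau=\tau^{-1/2}J_0\Big(\big(\tfrac12-r\big)\sqrt{\log^2n-\log^2\tau}\Big),\qquad1\le\tau\le n .$$
For fixed $r$ and all large $n$, the $v$-weighted average of the first $n$ proxy observations has root mean squared error at most $Cn^{-\sqrt{r(1-r)}}\log n$, uniformly over $\mathcal P_r$.

### 5.2 Unknown mismatch

With the convention $\sup\emptyset=0$, define
$$\theta_{\mathcal F}(B)=\sup\{\omega_{\mathcal F}(t):\ t\le\Lambda,\ t\,\omega_{\mathcal F}(t)>B\}.$$

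**Theorem 5.5 (Adaptation frontier).** Let $\mathfrak F$ be a nested family of classes satisfying Assumption 3.1.

(i) In either model, Algorithm 1 satisfies, simultaneously for all $\mathcal F\in\mathfrak F$,
$$R(\mathcal F)\le CM\log^{3/2}(K\Lambda)\big(B+\Lambda\theta_{\mathcal F}(B)\big).$$

(ii) In the local model, every policy $\pi$ has a number $B\ge1$ such that, for all $\mathcal F\in\mathfrak F$,
$$R_\pi(\mathcal F)\ge\tfrac1{72}\big(B+\Lambda\theta_{\mathcal F}(B)\big).$$
One can take $B=48R_\pi(\{0\})$.

Up to the stated factor, every policy in the local model is therefore matched on the whole family by one tuning of Algorithm 1. This includes policies that estimate the mismatch from data.

**Corollary 5.6 (Unknown rate).** Consider one local proxy with $\lambda_1=1$. For the family $\{\mathcal P_r\}_{0<r<1/2}$ and $\alpha=\sqrt{r(1-r)}$,
$$B+\Lambda\theta_{\mathcal P_r}(B)\approx B+\Lambda\min\Big\{1,\ \frac{K\lambda_0}{B},\ \Big(\frac KB\Big)^{\alpha/(1-\alpha)}\Big\}.$$
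For the certificates $U(n)=3n^{1-r}$, the same formula holds with $\alpha=r$.

**Remark 5.7 (Comparison with certificate-based rules).** Take $K\le\Lambda$, $\lambda_0\ge\Lambda/K$ and $U(n)=3n^{1-r}$. By Theorem 5.5 and Corollary 5.6, any policy that is minimax optimal on $\mathcal C_U$ has worst-case regret $\approx K^r\Lambda^{1-r}$ even when the proxy is unbiased. On $\mathcal P_r$, Algorithm 1 achieves $\approx K^\alpha\Lambda^{1-\alpha}$ with $\alpha=\sqrt{r(1-r)}$. No choice of continuation or switching rule can obtain this gain while remaining optimal for the certificate class.

## 6 Conclusion

A single modulus determines the value of improving proxies. For mixtures of power laws, it shows that a proxy whose error decays as $n^{-r}$ supports decisions at accuracy $n^{-\sqrt{r(1-r)}}$. The same modulus gives the rates under shared improvement and the price of an unknown mismatch.

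**Limitations.** The bounds leave logarithmic factors and the dependence on $M$ unresolved. The gain from extrapolation needs the power-law structure and does not follow from a certificate alone. The adaptation lower bound covers only local improvement. Our shared model has a common clock but imposes no relation between the errors of different arms. We report no experiments.

## A Notations

| Symbol | Meaning |
|---|---|
| $K,\ M,\ \Lambda,\ \lambda_m$ | Number of arms, number of proxies, budget, query costs |
| $\mathcal C_U,\ \mathcal P_{r,\zeta}$ | Certificate and power-law classes |
| $D_t,\ \omega_{\mathcal F}(t)$ | Design and modulus at budget $t$ per source |
| $\Omega_r,\ \alpha(r,\kappa)$ | Power-law modulus and its exponent |
| $B,\ \theta_{\mathcal F}(B)$ | Adaptation parameter and remaining error |
| $\ell,\ \gamma$ | Logarithmic factor and confidence multiplier |

## B Proofs of the Regret Bounds

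**Lemma B.1 (Valid confidence intervals).** If $\omega=\omega_{\mathcal G}(t)<1$, weights satisfying (1) exist. If $f_k\in\mathcal G$, then $|\hat\mu_k-\mu_k|\le\gamma\omega$ with probability at least $1-2e^{-\ell}$.

*Proof.* The set $D_t$ is nonempty because $\omega<1$. In $\mathbb R^{D_t}$, let
$$S=\{v-f:\ \|v\|_t\le1,\ f\in\mathcal G\}.$$
This set is convex and has $0$ in its interior. By the definition of $\omega$, the constant vector $\omega$ lies on its boundary. A supporting hyperplane gives $w\ne0$ with $\langle w,x\rangle_t\le\omega\langle w,1\rangle_t$ for all $x\in S$. The right side is positive, so we may normalize $\langle w,1\rangle_t=1$. Taking the supremum over $S$ gives (1).

In the local model, the bias is $\langle w,f_k\rangle_t$. The noise exceeds $\sqrt{2\ell}\,\|w\|_t$ in absolute value with probability at most $2e^{-\ell}$.

In the shared model, let $X_i$ denote the unclipped summands in (2). They are independent, and $|\mu_k+f_k|\le4$ gives
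$$\sum_i\mathbb EX_i=\mu_k+\langle w,f_k\rangle_t,\qquad\sum_i\mathbb EX_i^2\le17\|w\|_t^2 .$$
Clipping at level $h=\|w\|_t/\sqrt\ell$ changes the total expectation by at most $\sum_i\mathbb EX_i^2/h\le17\sqrt\ell\,\|w\|_t$. By Bernstein's inequality, the clipped sum is within $\sqrt{34\ell}\,\|w\|_t+\frac43h\ell$ of its expectation with probability at least $1-2e^{-\ell}$. These errors sum to at most $25\sqrt\ell\,\|w\|_t$. In both models, (1) finishes the proof. ∎

**Proof of Theorem 5.5(i).** Define (2) for all arms using the full table of potential observations. For an active arm, the algorithm has observed every term that it needs.

Completing phase $j$ requires at least $\lfloor t_j/K\rfloor$ unit-cost queries. Hence at most $\log_2(4K\Lambda)\le K\Lambda$ phases are completed. By a union bound, with probability at least $1-1/\Lambda$, Lemma B.1 holds for every arm in every elimination step with $\mathcal F\subset\mathcal G_j$. The complement contributes at most $1$ to regret. We work on the good event.

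Let $j_\star$ be the first $j$ with $t_j>\Lambda$ or $t_j\omega_{\mathcal F}(t_j)>B$. Then $1\le j_\star\le\log_2\Lambda+2$. For $1\le j<j_\star$ we have $\mathcal F\subset\mathcal G_j$. An optimal arm therefore survives these phases, and every arm active after phase $j$ satisfies
$$\Delta_k\le4\gamma\,\omega_{\mathcal G_j}(t_j)\le4\gamma B/t_j .$$
The bound $4\gamma B/t_j$ is trivial for $j=0$, and also when elimination is skipped because the modulus equals $1$.

Phase $j$ costs at most $(M+1)t_j$. Each phase $j\le j_\star$ thus contributes regret at most $8\gamma(M+1)B$. The active set only shrinks, so all later play contributes at most $8\gamma\Lambda B/t_{j_\star}$.

If $t_{j_\star}>\Lambda$, this last quantity is at most $8\gamma B$. Otherwise
$$B/t_{j_\star}<\omega_{\mathcal F}(t_{j_\star})\le\theta_{\mathcal F}(B).$$
Summing the contributions proves the claim. ∎

**Proof of Theorem 5.1.** Since $\omega_{\mathcal F}(t)=1$ for $t<1$, we have $W\ge1$. Also $\theta_{\mathcal F}(W)=0$, so the upper bound follows from Theorem 5.5(i).

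For the lower bound, fix $t\le\Lambda$ and a feasible pair $(\delta,f)$ in the definition of $\omega_{\mathcal F}(t)$. Under $\mathbb P_0$, all means and mismatches vanish. Under $\mathbb P_k$, arm $k$ instead has mean $\delta/3$ and mismatch $f/3$.

Let $T=t/2$, let $T_k$ be the time spent on arm $k$ in $[0,T]$, and put $E_k=\{T_k\le3T/(2K)\}$. At least a third of these events always occur. Hence $K^{-1}\sum_k\mathbb P_0(E_k)\ge1/3$.

In the local model, $E_k$ is decided before arm $k$ has received more than $t/K$ of the budget. It therefore depends on that arm's observations only through indices in $D_t$. The KL divergence between their two laws is $\|\delta+f\|_t^2/18\le1/18$.

In the shared model, each index is used by at most one arm. The chain rule for the histories up to time $T$ gives
$$\frac1K\sum_k\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le\frac1{18K}\sum_{D_t}(\delta+f)^2\le\frac1{18}.$$

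In either case, the inequalities of Pinsker and Jensen yield $K^{-1}\sum_k\mathbb P_k(E_k)\ge1/6$. On $E_k$, at least $T/4$ time is spent on other arms, whose gap under $\mathbb P_k$ is $\delta/3$. Some instance therefore has regret at least $t\delta/144$. Take the supremum over $t$ and $\delta$. ∎

**Proof of Theorem 5.5(ii).** Let $R_0=R_\pi(\{0\})$ and $B=48R_0$. No observation arrives during the first unit of time, so $R_0\ge1/2$ and $B\ge1$. Since $0\in\mathcal F$, we have $R_\pi(\mathcal F)\ge B/48$.

Take $t\le\Lambda$ and a feasible pair $(\delta,f)$ with $t\delta>B$. Consider unbiased proxies, with $\mu_1=\delta/6$ and all other means zero. Let $T_k$ now be the total time spent on arm $k$. Some $k\ne1$ has
$$\mathbb ET_k\le\frac{6R_0}{\delta(K-1)}\le\frac t{4K}.$$
The event $E=\{T_k\le t/K\}$ thus has probability at least $3/4$.

Change arm $k$ to have mean $\delta/3$ and mismatch $f/3$. As in the preceding proof, the probability of $E$ changes by at most $1/6$, so it remains at least $1/2$. On $E$, at least $\Lambda/2$ time is spent on arms with gap at least $\delta/6$.

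Taking the supremum gives $R_\pi(\mathcal F)\ge\Lambda\theta_{\mathcal F}(B)/24$. Finally, $\max\{x/48,y/24\}\ge(x+y)/72$. ∎

## C Proofs for Mixtures of Power Laws

Write $L=\log n$, $V=n^\kappa$ and $\alpha=\alpha(r,\kappa)$.

Suppose first that $\kappa\ge2a$. Taking $f=0$ gives $\Omega_r(n,V)\ge\sqrt{V/n}$. Averaging a feasible sequence gives $\delta\le\sqrt{V/n}+3n^{-r}\le4\sqrt{V/n}$. This proves Theorem 5.2 in that case. For the rest of its proof, assume $\kappa<2a$.

With $b$ as in (3), define a measure on $[b,1]$ and its potential by
$$d\chi(y)=\frac a\pi\sqrt{\frac{y^2-b^2}{1-y^2}}\,dy,\qquad u(z)=\int\log\Big|\frac{z+y}{z-y}\Big|\,d\chi(y).$$
The density is at most $(1-y)^{-1/2}$, so every interval $I$ satisfies
$$\chi(I)\le2|I|^{1/2}.\tag{5}$$

**Lemma C.1 (The potential).** The function $u$ is bounded and continuous on $\operatorname{Re}z\ge0$. It vanishes on the imaginary axis. In the open right half-plane it is positive, and harmonic off $[b,1]$. Moreover,
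$$u(x)\ge ax-\kappa/2\quad(0\le x\le1),\qquad r\sigma+u(\sigma)=\Phi(\sigma)\quad(\sigma\ge1),$$
and the inequality is an equality on $[b,1]$.

*Proof.* By (5), the logarithmic singularities are uniformly integrable, which gives continuity. Also $u(z)\to0$ at infinity. The statements about sign and harmonicity follow from the kernel.

Let $N(z)=\sqrt{(z^2-b^2)/(z^2-1)}$, using the principal square root. This function is analytic off $[-1,-b]\cup[b,1]$ and equals $1+O(z^{-2})$ at infinity. Its boundary value from above is $-i|N|$ on $(b,1)$ and $i|N|$ on $(-1,-b)$. Its endpoint singularities are at worst inverse square roots. Cauchy's formula around the cuts therefore gives
$$a(1-N(z))=\int\Big(\frac1{z+y}-\frac1{z-y}\Big)d\chi(y).$$
In the upper half-plane, the right side is the derivative of an analytic function with real part $u$. Integrating from $0$ and using $u(0)=0$, we get
$$u(x)=ax-a\int_0^x\operatorname{Re}N(y+i0)\,dy\qquad(x\ge0).$$
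The integrand is $\sqrt{(b^2-y^2)/(1-y^2)}$ on $(0,b)$, zero on $(b,1)$, and $N(y)$ on $(1,\infty)$. Equations (3) and (4) give the remaining claims. ∎

**Proof of Theorem 5.2, upper bound.** Let $(\delta,f)$ be feasible, and let $\nu$ be the measure representing $f$. Define the entire function
$$g(s)=\delta+\int_{[r,1]}e^{-\rho s}\,d\nu(\rho).$$
For $\operatorname{Re}s\ge0$, both $|g(s)-\delta|$ and the absolute values of all derivatives of $g$ are at most $e^{-r\operatorname{Re}s}$.

*Step 1: an integral bound.* The remainder $e$ and the exponents above $1$ together contribute a sequence of Euclidean norm at most $3$. Hence $\sum_{\tau\le n}g(\log\tau)^2\le16V$. For $x\in[\tau,\tau+1]$ we have $|g(\log x)-g(\log\tau)|\le1/\tau$. Consequently,
$$\int_0^Lg(s)^2e^s\,ds=\int_1^ng(\log x)^2\,dx\le36V .$$

*Step 2: a pointwise bound.* Fix $s\in[0,L]$ and a unit interval $I\subset[0,L]$ containing it. Step 1 gives $\|g\|_{L^2(I)}\le10\sqrt V e^{-s/2}$. Let $P$ be the Taylor polynomial of $g$ at $s$, of degree $d=\lceil L\rceil$. On $I$,
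$$|g-P|\le1/(d+1)!\le e^{-L/2}.$$
On a unit interval, the inequalities of Nikolskii and Markov state that $\|P\|_\infty\le(d+1)\|P\|_2$ and $\|P'\|_\infty\le2d^2\|P\|_\infty$. Thus, with $A=CL^3\ge1$,
$$|g(s)|+|g'(s)|\le A\sqrt V e^{-s/2}\qquad(0\le s\le L).\tag{6}$$

*Step 3: continuation.* Put $h(z)=e^{rLz}g'(Lz)$. Then $|h|\le1$ on the right half-plane. On $[b,1]$, equation (6) and Lemma C.1 give $|h|\le Ae^{-Lu}$.

The function $\log|h|+Lu$ is subharmonic and bounded above on the right half-plane with $[b,1]$ removed. Its upper limit at every finite boundary point is at most $\log A$. The Phragmén–Lindelöf maximum principle bounds it by $\log A$ throughout. Therefore
$$|g'(L\sigma)|\le An^{-\Phi(\sigma)}\le An^{-\alpha}\qquad(\sigma\ge1).$$

Finally, (6) gives $|g(L)|\le An^{-\Phi(1)}\le An^{-\alpha}$, and $|g(L/r)-\delta|\le1/n$. Hence
$$\delta\le|g(L)|+\int_L^{L/r}|g'(s)|\,ds+\frac1n\le\frac{CL^4}{r}\,n^{-\alpha}.\qquad∎$$

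**Proof of Theorem 5.2, lower bound.** Divide $[b,1]$ from left to right into cells of $\chi$-mass $1/L$, with the last possibly lighter. Let $y_1<y_2<\cdots$ be their right endpoints, and define
$$\Pi(z)=\prod_i\frac{z-y_i}{z+y_i},\qquad G_x(y)=\log\Big|\frac{x+y}{x-y}\Big| .$$
For $x\ge0$ we have $G_x\ge0$, $-\log|\Pi(x)|=\sum_iG_x(y_i)$, and $Lu(x)=L\int G_x\,d\chi$.

*Step 1: the product is small on $[0,1]$.* Fix $x\in[0,1]$. The kernel $G_x$ is nondecreasing to the left of $x$ and nonincreasing to its right. A cell with $y_i\le x$ therefore contributes at most $G_x(y_i)$ to $Lu(x)$. A cell with $i\ge2$ and $y_{i-1}>x$ contributes at most $G_x(y_{i-1})$. These comparisons use distinct endpoints and leave at most one cell.

For that cell, use
$$G_x(y)\le\log(2L^2)+\log^+\frac1{L^2|x-y|}.$$
By (5), its contribution is at most
$$\log(2L^2)+L\int_0^\infty\chi\big(|x-y|<L^{-2}e^{-v}\big)\,dv\le\log(2L^2)+C .$$
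Lemma C.1 now gives
$$|\Pi(x)|\le CL^2e^{-Lu(x)}\le CL^2\sqrt V e^{-aLx}.\tag{7}$$

*Step 2: a lower bound beyond $1$.* For $\sigma\ge1+1/L$, the kernel $G_\sigma$ increases on $[b,1]$ and is at most $\log(3L)$. For all but the last two endpoints, the next cell has full mass and contributes at least $G_\sigma(y_i)$ to $Lu(\sigma)$. Thus
$$\Pi(\sigma)\ge(3L)^{-2}e^{-Lu(\sigma)}.\tag{8}$$

*Step 3: a mixture of power laws.* Define
$$q(s)=\frac{e^{-rs}\,\Pi(s/L)}{1+s},\qquad g(s)=\int_L^sq,\qquad\delta=\int_L^\infty q .$$
The real rational function $\Pi(s/L)/(1+s)$ vanishes at infinity and has all its poles in the open left half-plane. Its modulus on the imaginary axis is $1/|1+s|$. It is therefore the Laplace transform of a real function $\varphi$, and Plancherel's theorem gives $\int_0^\infty\varphi^2=1/2$. Consequently,
$$g(\log\tau)=\delta-\int_0^\infty\tau^{-(r+v)}\frac{\varphi(v)}{r+v}\,dv .$$
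By Cauchy–Schwarz, the representing measure has total variation at most $(2r)^{-1/2}$.

*Step 4: the concealed shift.* By (7), $|q(s)|\le CL^2\sqrt V e^{-s/2}$ on $[0,L]$. Integration gives the same bound for $|g|$, with a larger constant. Hence
$$\sum_{\tau\le n}g(\log\tau)^2\le CL^5V .$$

On $(L,\infty)$, the function $q$ is positive. Consider $s\in[L\sigma_\star+1,L\sigma_\star+2]$. Since $\Phi'\le1/2$, we have $L\Phi(s/L)\le L\alpha+1$. Since $\sigma_\star\le(2r)^{-1/2}$, we also have $1+s\le CL/\sqrt r$. Equation (8) and Lemma C.1 yield
$$\delta\ge c\sqrt r\,L^{-3}n^{-\alpha}.$$

Multiplying $g$ and $\delta$ by $c\sqrt r\,L^{-5/2}$, with $c$ small enough, gives a feasible pair for $\Omega_r(n,V)$. Its shift is at least $c\,rL^{-6}n^{-\alpha}$. ∎

**Proof of Corollary 5.3.** Let $\omega_m$ be the modulus computed from source $m$ alone. Combining feasible sequences for the individual sources and scaling them gives
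$$\frac{\min_m\omega_m(t)}{\sqrt{M+1}}\le\omega_{\mathcal F}(t)\le\min_m\omega_m(t).$$
Let $n$ be the number of indices of source $m$ in $D_t$, and put $V=1/p$. If $n=0$, then $\omega_m(t)=1$. Otherwise $\omega_m(t)$ is the minimum of $1$ and
$$\sqrt{V/n},\qquad\zeta_m+\Omega_{r_m}(n,V),\qquad\text{or}\qquad U(n)/n+\sqrt{V/n},$$
for high fidelity, a power-law proxy, or a certificate proxy, respectively. In the last case, averaging proves the upper bound. The sequence equal to $-U(n)/n$ up to time $n$, and zero afterwards, attains it.

By Theorem 5.2, $\Lambda\min_m\omega_m(\Lambda)$ has the stated order. In view of Theorem 5.1, it remains to show that $t\omega_m(t)$ is at most $\Lambda\omega_m(\Lambda)$ for $t\le\Lambda$, up to the permitted factors. The explicit formulas give this for high fidelity, for local power-law proxies, and for certificates, where we use that $U$ is nondecreasing.

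Consider a shared power-law proxy. Scaling gives $\Omega_r(n,V')\le\sqrt{V'/V}\,\Omega_r(n,V)$ for $V'\ge V$. Letting $n\to\infty$ in Theorem 5.2 shows that
$$\alpha(r,\kappa')\ge\alpha(r,\kappa)-(\kappa'-\kappa)/2\qquad(\kappa'\ge\kappa).$$
Also $\alpha(r,\kappa)\le(1-\kappa)/2$. Let $n'\le n$ be the index counts at $t$ and $\Lambda$. If $n'>K$, write $K=n^\kappa=(n')^{\kappa'}$. The two inequalities give
$$(n')^{-\alpha(r,\kappa')}\le\sqrt{n/n'}\;n^{-\alpha(r,\kappa)}\le\sqrt{2\Lambda/t}\;n^{-\alpha(r,\kappa)}.$$
If $n'\le K$, then $t<(K+1)\lambda_m$, and so
$$\omega_m(\Lambda)\ge\min\{1,\sqrt{K\lambda_m/\Lambda}\}\ge\tfrac12\sqrt{t/\Lambda}\;\omega_m(t).$$
Both cases give the required comparison. ∎

**Proof of Proposition 5.4.** Put $\alpha=\sqrt{r(1-r)}$, $J(s)=J_0(a\sqrt{L^2-s^2})$ and $S(\rho)=\sum_{\tau\le n}v_\tau\tau^{-\rho}$. We use the identity
$$\int_{-L}^LJ(s)e^{xs}\,ds=\frac{2\sinh\big(L\sqrt{x^2-a^2}\big)}{\sqrt{x^2-a^2}},$$
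which is the analytic continuation of a standard cosine transform (Gradshteyn and Ryzhik, 2007, §6.677).

The bounds $|J_0(y)|\le1$ and $|J_0'(y)|\le|y|/2$ give $|J|\le1$ and $|J'(s)|\le|s|$. For $0\le\rho\le1/2$, the function $x^{-1/2-\rho}J(\log x)$ therefore has total variation at most $C$ on $[1,n]$. Hence
$$S(\rho)=\int_0^LJ(s)e^{(1/2-\rho)s}\,ds+O(1).$$

At $\rho=0$, the integral over $[-L,0]$ has absolute value at most $2$, so $S(0)=2\sinh(\alpha L)/\alpha+O(1)$. This is at least $n^\alpha$ for large $n$.

For $r\le\rho\le1/2$, we have $0\le1/2-\rho\le a$. The full integral then has absolute value at most $2L$, and its part over $[-L,0]$ at most $L$. For $\rho\ge1/2$, we have $|S(\rho)|\le\sum_{\tau\le n}1/\tau$. Thus $|S(\rho)|\le CL$ for all $\rho\ge r$.

Finally, $\sum_\tau v_\tau^2\le1+L$ controls both the noise and the remainder $e$. Dividing by $S(0)$ proves the claim. ∎

**Proof of Corollary 5.6.** Let $\psi(t)=\min\{1,\sqrt{K\lambda_0/t},(K/t)^\alpha\}$. The proof of Corollary 5.3 gives $\psi/Q\le\omega\le Q\psi$ on $(0,\Lambda]$, for a factor $Q\ge1$ permitted by $\approx$.

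The function $\psi$ is nonincreasing, and $\sqrt t\,\psi(t)$ is nondecreasing. The unique solution $t_B$ of $t\psi(t)=B$ satisfies
$$\psi(t_B)=\min\{1,\ K\lambda_0/B,\ (K/B)^{\alpha/(1-\alpha)}\}.$$

If $t\le\Lambda$ and $t\omega(t)>B$, then $t\ge t_B/Q^2$. It follows that $\theta(B)\le Q^2\psi(t_B)$.

Conversely, let $t=4Q^2t_B$. If $t\le\Lambda$, then $t\omega(t)>B$, so $\theta(B)\ge\psi(t_B)/(2Q^2)$. If $t>\Lambda$, then $\Lambda\psi(t_B)\le4Q^2B$. In both cases, $B+\Lambda\theta(B)\approx B+\Lambda\psi(t_B)$. ∎
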